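# Tight Bounds for the Truthful Elicitation of Costly Gaussian Estimates from Agents with Faulty Peers

Claude

*Autonomous unpublished manuscript*

## Abstract

A centre that never learns the true value of a parameter can buy costly Gaussian estimates of it by scoring agents against one another, as in the two-stage mechanism of Papakonstantinou, Rogers, Gerding and Jennings (2011). Honesty is then guaranteed to be optimal only if the other agents are honest. This paper determines how far that guarantee can be strengthened. We ask that honesty remain within $\varepsilon$ of optimal when up to $f$ of an agent's $n$ peers are *faulty*. A faulty peer may lie in the auction, work at the wrong precision, and add to its estimate an offset chosen independently of the measurements. Costs are linear, and mechanisms hire the $n+1$ lowest bidders.

Suppose first that maximum precisions are public, and that the prior is either Gaussian, or flat with translation-invariant payments. For fixed $1\le f<n$, the least possible variance of an agent's payment is $\Theta(\varepsilon^{-2f})$ as $\varepsilon\to0$, and no finite variance achieves $\varepsilon=0$. If precision is instead acquired in $s$ equal samples, then $\varepsilon=0$ is achievable and the least variance is $\Theta(s^{2f})$. One honest peer suffices, and expected payments do not increase.

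Suppose next that maximum precisions are private and range over a factor of two, and that the prior is flat. Then increasing the variance cannot drive $\varepsilon$ to zero. For $1\le f\le n/3$, the least $\varepsilon$ attainable with translation-invariant payments of finite variance is $\Theta(f/n^2)$ times the price of an estimate.

*Key words:* Mechanism Design, Scoring Rules, Peer Prediction, Fault Tolerance, Lower Bounds

## 1. Introduction

Information is often bought from self-interested providers whose answers cannot be checked. A typical case is a network of independently owned sensors at an inaccessible site. Each owner privately decides how much to spend on a measurement, and the buyer sees only the reports.

Papakonstantinou et al. (2011) address this problem in two stages. An auction selects the cheapest agents and fixes a price for precision. A scaled scoring rule then compares each selected agent's report with the fused reports of its peers. Expected payments turn out to be the same as when the outcome is observed. Two things become worse: payments have higher variance, and truthful reporting is a Nash equilibrium rather than a dominant strategy.

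The second loss matters because unattended sensors go out of calibration. Consider three agents, each able to reach precision 1, and let $p$ be the price per unit of precision. With the logarithmic rule, an agent that reports $r$ while its peers report $y_1,y_2$ receives a constant minus

$$p\left(r-\tfrac{y_1+y_2}{2}\right)^2 .$$

If it knows that one peer has offset $\mu$, it gains $p\mu^2/4$ by shifting its own report by $\mu/2$. Thus one faulty sensor also corrupts the reports of the working ones.

Now put $d_j=y_j-r$ and instead charge a multiple of

$$H=d_1^2d_2^2-2(d_1+d_2)^2+6 .$$

Suppose that the agent shifts its report by $b$ and saves effort by raising its error variance by $t$. With $U$ standard normal,

$$\mathbb E H=\mathbb E\left[(b+\sqrt t\,U)^2(b+\sqrt t\,U-\mu)^2\right].$$

For an honest agent this is zero, the least possible value, whichever peer is faulty and whatever $\mu$ is. However, the charge for shirking is only of order $t^2$ when $\mu=0$, while the saving is of order $t$. To deter slight shirking, the centre must multiply $H$ by a large number, which makes the payment volatile. We prove that no mechanism escapes this effect, and that each further fault costs exactly one more power of $t$.

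In more detail, for linear costs and the mechanisms and faults defined in Section 2, we obtain the following results:

- For public maximum precisions, we give a mechanism that tolerates any $f<n$ faulty peers up to $\varepsilon$, with payment variance $O(\varepsilon^{-2f})$. If precision comes in $s$ equal samples, it tolerates them exactly, with variance $O(s^{2f})$.
- We prove that both rates are optimal for every fixed $n$ and $f$. This holds for all translation-invariant payments under a flat prior, and for arbitrary payments under a known Gaussian prior.
- For private maximum precisions in $[\theta_*,2\theta_*]$ and a flat prior, we prove that translation-invariant payments of finite variance force $\varepsilon\ge fp\theta_*/(1024n^2)$. A second mechanism matches this up to an absolute constant when $f\le n/3$.

Section 2 states the problem and Section 3 develops the tools. Sections 4 and 5 treat public and private maximum precisions respectively. Section 6 discusses related work and Section 7 concludes.

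## 2. The Information Elicitation Problem

A centre wants estimates of a parameter $x_0$, which it will never observe. There are at least $n+2$ risk-neutral agents. Agent $i$ has a private unit cost $c_i>0$ and a maximum precision $\theta_i^c$. If hired, it privately chooses $\theta\in(0,\theta^c_i]$, pays $c_i\theta$, and obtains an estimate distributed as $\mathcal N(x_0,1/\theta)$. The errors of different agents are independent. In the *$s$-sample variant*, $\theta$ must be a multiple of $\theta_i^c/s$.

The prior on $x_0$ is $\mathcal N(0,1/\tau)$ and is known to everyone. We include the flat prior $\tau=0$, under which an agent's belief is centred on its estimate, as in Papakonstantinou et al. (2011). When $\tau=0$, we require payments to be unchanged by a common translation of all reports, as theirs are. A reporting strategy then consists of adding an offset to the estimate, so that expected utilities do not depend on $x_0$.

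**Mechanisms.** Each agent bids a positive unit cost. The $n+1$ lowest bidders are hired, with ties broken in a fixed order, and the others receive nothing. If maximum precisions are private, each hired agent then declares one. Finally, the hired agents measure and report. Subject to the convention for $\tau=0$, a payment may be any measurable function of these messages whose expectation, given the agent's estimate, exists. Randomising the final payment does not help, since replacing it by its conditional mean preserves incentives and does not raise its variance.

The selection rule is the single-group rule of Papakonstantinou et al., except that we use every selected agent rather than stopping at a target precision.

For a given agent, the *price* $p$ is the $(n+1)$-th lowest bid of the other agents. The agent is hired if it bids below $p$ and rejected if it bids above $p$. Neither $p$ nor the set of $n$ *peers* hired with it depends on its bid. In the mechanism of Papakonstantinou et al., an honest hired agent expects to receive $p\theta^c$.

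**Faults.** An agent is *honest* if it bids and declares truthfully, measures at its maximum precision and reports its estimate. A *faulty* agent may bid and declare arbitrarily, use any precision available to it, and add any offset to its estimate. Faulty agents may randomise these choices jointly, independently of $x_0$ and of the measurement errors.

**Definition 1.** A mechanism is *$(f,\varepsilon)$-tolerant at price $p$* if the following hold for every agent and every profile of types, whenever at most $f$ other agents are faulty, the rest are honest, and the agent's price is $p$:

(a) no strategy raises the agent's expected utility more than $\varepsilon$ above that of honesty;

(b) if the agent has been hired and has behaved honestly so far, then, whatever its estimate, no misreport raises its conditional expected payment by more than $\varepsilon$.

The deviation may be tailored to the faults. The case $f=\varepsilon=0$ is an equilibrium condition, and larger $f$ moves towards dominance. When $\tau=0$, (b) follows from (a). By the *payment variance* we mean the variance of a hired agent's payment when everyone is honest.

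## 3. Gaussian Expectations and Separating Polynomials

### 3.1. Background

We first collect three standard facts. We write $\mathbf 1$ for the all-ones vector, $U$ for a standard normal variable, and $\mathrm{He}_l$ for the monic Hermite polynomials. These are orthogonal under the law of $U$, with $\mathbb E\,\mathrm{He}_l(U)^2=l!$.

**Lemma 1.** *Let $Z\sim\mathcal N(0,\Lambda)$, with $\Lambda$ positive definite.*

*(a) If $\Phi$ is a polynomial, then the polynomial $H=\exp(-\frac12\nabla^{\mathsf T}\Lambda\nabla)\Phi$ satisfies $\mathbb EH(z+Z)=\Phi(z)$.*

*(b) If $\pi$ is a monic univariate polynomial of degree $k$, then $\mathbb E\,\pi(U)^2\ge k!$.*

*(c) Suppose $w(Z)$ has finite variance. Let $\Gamma(z)=\mathbb Ew(z+Z)$, let $\Gamma_k$ be its Taylor polynomial of degree $k$ at $0$, and put $q=z^{\mathsf T}\Lambda^{-1}z$. Then*

$$|\Gamma(z)-\Gamma_k(z)|\le \sqrt{\operatorname{Var}w(Z)}\;q^{(k+1)/2}e^{q/2}.$$

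*Proof.* On polynomials, averaging over $Z$ is the operator $\exp(\frac12\nabla^{\mathsf T}\Lambda\nabla)$, which gives (a). Part (b) follows by expanding $\pi$ in Hermite polynomials.

For (c), the likelihood ratio of $z+Z$ with respect to $Z$ is

$$\sum_{l\ge0}\frac{q^{l/2}}{l!}\,\mathrm{He}_l\!\left(\frac{z^{\mathsf T}\Lambda^{-1}Z}{\sqrt q}\right).$$

Its $l$-th term is a homogeneous polynomial of degree $l$ in $z$. The sum over $l>k$ has mean zero and second moment $\sum_{l>k}q^l/l!\le q^{k+1}e^q$. The Cauchy–Schwarz inequality completes the proof. $\square$

### 3.2. Separating Two Values when Some Peers are Faulty

Fix $1\le f<n$. For $x\in\{0,1\}$, let $A_x\subset\mathbb R^n$ consist of the points with at least $n-f$ coordinates equal to $x$. These are the possible mean reports of the peers when the truth is $x$. The next lemma is the source of the exponent $2f$.

**Lemma 2.** *If a symmetric polynomial $Q$ of degree at most $2f$ is nonnegative on $A_0$ and nonpositive on $A_1$, then $Q=0$.*

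*Proof.* Put $\nu=n-f$ and $J=\min(f,\nu)$. Let $e_k$ be the elementary symmetric polynomials in $n$ variables, and give $e_k$ weight $k$. Let $a_k$ be those in $\mu=(\mu_1,\dots,\mu_f)$, with $a_0=1$. For a symmetric polynomial $R$, write $R^x(\mu)=R(\mu,x,\dots,x)$.

For $k\le f$, we have $e_k^0=a_k$, and $e_k^1$ is $a_k$ plus terms of lower degree. For $1\le l\le J$,

$$e_{f+l}^0=0,\qquad e_{f+l}^1=\sum_{i=0}^f\binom{\nu}{l+i}a_{f-i}.$$

For $j\le J$, the matrix $\left(\binom{\nu}{l+i}\right)_{1\le l\le j,\ 0\le i<j}$ is nonsingular. Indeed, by the dual Jacobi–Trudi identity (Macdonald, 1995, I.3 and I.5), its determinant is, up to sign, the number of semistandard tableaux of square shape $j\times j$ with entries at most $\nu$. This number is positive because $j\le\nu$.

Hence some linear combination $E_j$ of $e_{f+1},\dots,e_{f+j}$ satisfies

$$E_j^0=0,\qquad E_j^1=a_{f+1-j}+\text{terms of lower degree}.$$

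The polynomials $E_1,\dots,E_j$ are linearly independent, so they have the same span as $e_{f+1},\dots,e_{f+j}$.

Now $Q$ is a polynomial in the $e_k$ of weight at most $2f$. Each of its monomials contains at most one factor $e_{f+l}$ with $l\ge1$, and the rest of such a monomial has weight at most $f-l$. Therefore

$$Q=g_0+\sum_{j=1}^JE_jg_j,$$

where each $g_j$ is a polynomial in $e_1,\dots,e_f$, of weight at most $f-j$ when $j\ge1$.

Suppose that some $g_j$ is nonzero. For each nonzero $g_j$, let $\hat g_j$ be its part of highest weight, with $a_k$ substituted for $e_k$. This is a nonzero form in $\mu$, since $a_1,\dots,a_f$ are algebraically independent. Both $g_0^0$ and $g_0^1$ have leading form $\hat g_0$, and $(E_jg_j)^1$ has leading form $a_{f+1-j}\hat g_j$.

Among the forms $\hat g_0$ and $a_{f+1-j}\hat g_j$, take those of the highest degree $d$, and let $F$ be their sum. Then

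$$F(\mu)=\lim_{\rho\to\infty}\rho^{-d}Q^1(\rho\mu)\le0 .$$

Similarly, if $g_0\ne0$, then $\hat g_0\ge0$, because $g_0^0=Q^0\ge0$.

For $j\ge1$, put $k=f+1-j$. The form $\hat g_j$ has degree at most $k-1$. Thus every monomial of $a_k\hat g_j$ has at least $k$ distinct variables and degree at most $2k-1$. Some variable in it has exponent one, so it integrates to zero over $[-1,1]^f$.

If $\hat g_0$ were a summand of $F$, the integral of $F$ would be positive, which is impossible. So it is not a summand, the integral of $F$ is zero, and $F=0$ identically. But for the largest $k$ among the summands, the generator $a_k$ occurs only in the summand $a_k\hat g_j$. This contradicts algebraic independence. $\square$

**Lemma 3.** *There are finite sets $B_0\subset A_0$ and $B_1\subset A_1$, containing $0$ and $\mathbf 1$ respectively, and a constant $C_0$, all depending only on $n$ and $f$, with the following property. Let $\eta\ge0$, and let $Q$ be any polynomial of degree at most $2f$ with $Q\ge-\eta$ on $B_0$ and $Q\le\eta$ on $B_1$. Then $Q(0)-Q(\mathbf 1)\le C_0\eta$.*

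*Proof.* Fix a norm on the symmetric polynomials of degree at most $2f$. By Lemma 2, each one of norm 1 is negative somewhere on $A_0$ or positive somewhere on $A_1$. By compactness, finitely many points witness this for all of them. Add $0$ and $\mathbf 1$, and close under permutations, to obtain $B_0$ and $B_1$.

The continuous function $R\mapsto\max\{\max_{B_0}(-R),\max_{B_1}R\}$ has a positive minimum $\kappa$ on the unit sphere. Hence the average of $Q$ over all permutations of the coordinates has norm at most $\eta/\kappa$. This average agrees with $Q$ at $0$ and $\mathbf 1$. $\square$

## 4. A Mechanism for Dealing with Faulty Peers when Maximum Precisions are Public

Throughout this section, $1\le f<n$ and $\tau\ge0$. Consider a hired agent with maximum precision $\theta^c$, and number its peers $1,\dots,n$. Put

$$u=\frac1{\tau+\theta^c},\qquad \Sigma=u\mathbf 1\mathbf 1^{\mathsf T}+\operatorname{diag}(1/\theta_j^c),\qquad \xi\sim\mathcal N(0,\Sigma).$$

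We represent the agent's report $\hat x$ by the posterior mean $r=u\theta^c\hat x$ that it implies, and write $y$ for the vector of its peers' reports. Measuring at precision $\theta$ raises the agent's posterior variance by $t=1/(\tau+\theta)-u$, and

$$\theta^c-\theta=\frac{t}{u(u+t)}. \tag{1}$$

### 4.1. The Mechanism

We use a nonnegative polynomial that vanishes whenever at most $f$ of its arguments are nonzero:

$$\Phi(m)=\binom n{f+1}^{-1}\sum_{|S|=f+1}\ \prod_{j\in S}m_j^2 .$$

---

**Mechanism 1.**

1. *First Stage.* The centre collects bids and hires the $n+1$ lowest bidders. Let $p$ be the lowest rejected bid.

2. *Second Stage.*

   2.1. For each hired agent, the centre fixes a parameter $\delta>0$, independently of that agent's bid, and announces $H=\exp(-\frac12\nabla^{\mathsf T}\Sigma\nabla)\Phi$.

   2.2. The agents measure and report, and each is paid

   $$P=p\theta^c-\frac{p}{u^2(f+1)!\,\delta^f}\,H(y-r\mathbf 1).$$

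---

### 4.2. Economic Properties of the Mechanism

**Theorem 1.** *Under Mechanism 1, an honest hired agent with at most $f$ faulty peers has expected payment exactly $p\theta^c$, and hence nonnegative expected utility. Moreover, for fixed $n$, $f$, $\tau$, $p$ and maximum precisions:*

1. *With $\delta=\varepsilon u^2/p$, the mechanism is $(f,\varepsilon)$-tolerant and has payment variance $O(\varepsilon^{-2f})$.*
2. *In the $s$-sample variant, with $\delta=u^2\theta^c/s$, it is $(f,0)$-tolerant and has payment variance $O(s^{2f})$.*

*Proof.* A peer that reduces its precision behaves like one that measures at full precision and adds an independent Gaussian offset. We may therefore condition on a vector $\mu$ of offsets with at most $f$ nonzero entries.

Suppose that the agent measures at precision $\theta$, and that its posterior mean exceeds $r$ by $b$. Given its estimate, $y-r\mathbf 1$ is distributed as $\mu+(b+\sqrt t\,U)\mathbf 1+\xi$, with $U$ and $\xi$ independent. By Lemma 1(a), and by Lemma 1(b) applied to each product in $\Phi$,

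$$\mathbb EH(y-r\mathbf 1)=\mathbb E\,\Phi\big(\mu+(b+\sqrt t\,U)\mathbf 1\big)\ge(f+1)!\,t^{f+1}.$$

For an honest agent $b=t=0$, and the expectation is $\Phi(\mu)=0$. Thus honesty, including a truthful bid $c$, yields utility $\max(p-c,0)\theta^c$.

For any precision and report, (1) gives

$$\mathbb EP-p\theta\le\frac{pt}{u^2}\left(1-\Big(\frac t\delta\Big)^f\right)\le\frac{p\delta}{u^2}. \tag{2}$$

So no strategy yields more than $\max(p-c,0)\theta^c+p\delta/u^2$. This proves condition (a) of Definition 1, and the case $t=0$ proves (b).

In the $s$-sample variant, (1) shows that either $t=0$ or $t\ge\delta$. The middle expression in (2) is then nonpositive, so no deviation gains anything.

Finally, under honest play $y-r\mathbf 1$ is distributed as $\xi$, and $H$ does not depend on $\delta$. The payment variance is therefore a constant times $\delta^{-2f}$. $\square$

### 4.3. Analysis of the Variance Lower Bound

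We now consider an arbitrary mechanism. The idea is to let a shirking agent make a report that is exchangeable with the one it would have made at full precision. Its loss is then governed by a function that separates two translates of $A_0$, to which Lemma 3 applies.

**Theorem 2.** *There are constants $C,t_0>0$, depending only on $n$, $f$, $\tau$ and the maximum precisions, with the following property. Suppose that a mechanism is $(f,\varepsilon)$-tolerant at price $p$, and that an agent of cost $c$, hired at that price, has payment variance $V<\infty$. Then every $t\in(0,t_0]$ that corresponds to an available precision satisfies*

$$ct\le C\left(\varepsilon+\sqrt V\,t^{f+1}\right). \tag{3}$$

*Proof.* Fix the truthful bids. Let $w(r,y)$ be the agent's payment, and put $G(r,m)=\mathbb Ew(r,m+\xi)$. We use only faulty peers that bid and measure honestly and then add constant offsets. Condition (b) says that

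$$G(x,x\mathbf 1+\mu)-G(r,x\mathbf 1+\mu)\ge-\varepsilon\qquad(x,r\in\mathbb R,\ \mu\in A_0). \tag{4}$$

*Step 1: the deviation.* Regard the full-precision estimate as the fusion of two independent estimates, of precisions $\theta$ and $\theta^c-\theta$. Let $x'$ be the posterior mean given the first, and $x$ the posterior mean given both.

If $\tau>0$, put $\sigma^2=1/\tau-u$ and take $t_0<\sigma^2$. Then $x\sim\mathcal N(0,\sigma^2)$ and $x'\sim\mathcal N(0,\sigma^2-t)$. Honest peers report $x\mathbf 1+\xi$, with $\xi$ independent of $(x,x')$.

Let the agent obtain only the first estimate and report $r=x'/\rho$, where $\rho=\sqrt{1-t/\sigma^2}$. The pair $(x,r)$ is jointly Gaussian, with equal variances and correlation $\rho$. Hence

$$x=\bar x-h,\qquad r=\bar x+h, \tag{5}$$

where $\bar x$ and $h$ are independent centred Gaussians with variances $\sigma^2(1+\rho)/2$ and $\sigma^2(1-\rho)/2$. In particular,

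$$\sigma^2/2\le\operatorname{Var}\bar x\le\sigma^2,\qquad \operatorname{Var}h\le t/2. \tag{6}$$

If $\tau=0$, let the agent report $r=x'$. Then $h=(r-x)/2\sim\mathcal N(0,t/4)$ is independent of $\xi$. By translation invariance we may again use (5), with an independent $\bar x\sim\mathcal N(0,1)$. Then (6) holds with $\sigma=1$.

*Step 2: the loss from deviating.* Define

$$\Gamma(\beta,m)=\mathbb E\,G(\bar x+\beta,\bar x\mathbf 1+m),\qquad \Delta(h,m)=\Gamma(-h,m)-\Gamma(h,m).$$

With honest peers, the deviation lowers the expected payment by $\mathcal L=\mathbb E\,\Delta(h,-h\mathbf 1)$. Since $h$ is symmetric and $\Delta$ is odd in its first argument,

$$\mathcal L=\tfrac12\,\mathbb E\big[\Delta(h,-h\mathbf 1)-\Delta(h,h\mathbf 1)\big]. \tag{7}$$

For fixed $h$, apply (4) to the pair $(\bar x-h,\bar x+h)$ in both orders, and average over $\bar x$. This gives

$$\Delta\big(h,h(2z-\mathbf 1)\big)\ge-\varepsilon\quad(z\in A_0),\qquad \Delta\big(h,h(2z-\mathbf 1)\big)\le\varepsilon\quad(z\in A_1). \tag{8}$$

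*Step 3: polynomial approximation.* We have $\Gamma(\beta,m)=\mathbb Ew((\beta,m)+Z)$, where $Z=(\bar x,\bar x\mathbf 1+\xi)$. By (6), the covariance of $Z$ is bounded below by a positive definite matrix that does not depend on $t$.

Also, $\operatorname{Var}w(Z)\le\sqrt2\,V$. For $\tau>0$, this holds because the density of $\bar x$ is at most $\sqrt2$ times that of $x$. For $\tau=0$, the variance equals $V$.

Let $\Gamma_{2f+1}$ be the Taylor polynomial of $\Gamma$ from Lemma 1(c), and set

$$Q_h(z)=\Gamma_{2f+1}\big(-h,h(2z-\mathbf 1)\big)-\Gamma_{2f+1}\big(h,h(2z-\mathbf 1)\big).$$

Only monomials containing an odd power of $\beta$ survive the subtraction. Therefore $Q_h$ has degree at most $2f$ in $z$.

By Lemma 1(c), there is a constant $C_1$, depending only on the parameters in the statement, such that

$$\left|\Delta\big(h,h(2z-\mathbf 1)\big)-Q_h(z)\right|\le\eta_h:=C_1\sqrt V\,h^{2f+2}e^{C_1h^2}\qquad(z\in B_0\cup B_1).$$

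Combining this with (8) and Lemma 3 gives

$$\Delta(h,-h\mathbf 1)-\Delta(h,h\mathbf 1)\le C_0(\varepsilon+\eta_h)+2\eta_h .$$

*Step 4: conclusion.* If $t_0$ is small enough, (6) makes the expectations over $h$ absolutely convergent and gives $\mathbb E\eta_h=O(\sqrt V\,t^{f+1})$. Hence (7) yields $\mathcal L\le C_2(\varepsilon+\sqrt V\,t^{f+1})$ for a constant $C_2$.

Take also $t_0\le u$. By (1), the deviation saves at least $ct/(2u^2)$ in measurement cost. By condition (a), this saving is at most $\mathcal L+\varepsilon$, which proves (3). $\square$

**Corollary 1.** *Fix $1\le f<n$, $\tau$, the maximum precisions and the costs.*

1. *With continuous precision, no $(f,0)$-tolerant mechanism has finite payment variance.*
2. *With continuous precision, the least payment variance of an $(f,\varepsilon)$-tolerant mechanism is $\Theta(\varepsilon^{-2f})$ as $\varepsilon\to0$.*
3. *In the $s$-sample variant, the least payment variance of an $(f,0)$-tolerant mechanism is $\Theta(s^{2f})$ as $s\to\infty$.*

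*Proof.* For the first claim, put $\varepsilon=0$ in (3) and let $t\to0$. For the second, take $t=2C\varepsilon/c$, which gives $\sqrt V\ge(c/(2C))^{f+1}\varepsilon^{-f}$. For the third, omitting one sample gives $t=\Theta(1/s)$ by (1), and (3) gives $\sqrt V\ge c/(Ct^f)$. Theorem 1 supplies the upper bounds. $\square$

### 4.4. Discussion

The exponent depends only on the number of faults, so hiring more peers can change only the constants. Mechanism 1 needs just one honest peer, which is the weakest possible requirement. Indeed, if $f=n$, then (8) holds for all $z$, so (7) gives $\mathcal L\le\varepsilon$, and $\varepsilon$ cannot be small.

If $n\ge2f+1$, some product in $\Phi$ involves only honest peers. In that case the truthful report is the unique optimal report at full precision.

## 5. A Mechanism for Dealing with Faulty Peers when Maximum Precisions are Private

Mechanism 1 relies on no agent being more precise than the centre believes. We now let maximum precisions be private, as they are in Papakonstantinou et al. (2011). In this section $\tau=0$, precision is continuous, and both true and declared maximum precisions range over $[\theta_*,2\theta_*]$.

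### 5.1. The Mechanism

Assume $1\le f\le n/3$, and put

$$k=\lceil n/2\rceil,\qquad k_0=k-f\ge n/6,\qquad \lambda=k_0\sqrt{\theta_*}/3 .$$

Given the peers' declarations $\hat\theta_j$, let $Y_j\sim\mathcal N(0,1/\hat\theta_j)$ be independent, with order statistics $Y_{(1)}\le\dots\le Y_{(n)}$. Define

$$\ell_-=\mathbb Ee^{\lambda Y_{(k_0)}},\qquad \ell_+=\mathbb Ee^{\lambda Y_{(n+1-k_0)}}.$$

The mechanism compares each report with the median of the peers' reports. Its penalty is small in expectation for an honest agent, but grows exponentially with the agent's error variance.

---

**Mechanism 2.**

1. *First Stage.* As in Mechanism 1.

2. *Second Stage.*

   2.1. Each hired agent declares a maximum precision $\hat\theta$. The centre sets $\gamma=2p\hat\theta^2/\lambda^2$ for that agent.

   2.2. The agents measure and report. Let $\hat x$ be an agent's report and $T$ the $k$-th smallest report of its peers. The agent is paid

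   $$P=p\hat\theta+\gamma-\frac{\gamma}{\ell_+}\,e^{-\lambda^2/(2\hat\theta)}\cosh\big(\lambda(\hat x-T)\big).$$

---

### 5.2. Economic Properties of the Mechanism

**Lemma 4.** $\ell_+\le4^{f+1}\max(1,\ell_-)$.

*Proof.* Write $a^+=\max(a,0)$. For $k_0\le j\le n-k_0$, condition on the identities and values of the $j$ smallest variables. At least $k_0$ variables remain. They are independent, each conditioned to exceed $Y_{(j)}$. On $[0,\infty)$, each has hazard rate at least $\sqrt{2\theta_*/\pi}\ge\frac23\sqrt{\theta_*}$.

Thus, for $z\ge0$, the conditional probability that $Y_{(j+1)}>Y_{(j)}^++z$ is at most $e^{-2\lambda z}$. It follows that

$$\mathbb Ee^{\lambda Y_{(j+1)}^+}\le2\,\mathbb Ee^{\lambda Y_{(j)}^+}.$$

There are $n+1-2k_0\le2f+1$ such steps, so $\ell_+\le2^{2f+1}(1+\ell_-)$. $\square$

**Theorem 3.** *For $1\le f\le n/3$, Mechanism 2 has finite payment variance and is $(f,\varepsilon)$-tolerant at price $p$, with*

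$$\varepsilon=\frac{100(f+1)p\theta_*}{k_0^2}=O\!\left(\frac{fp\theta_*}{n^2}\right).$$

*An honest hired agent with at most $f$ faulty peers has expected payment between $p\theta^c$ and $p\theta^c+\varepsilon$.*

*Proof.* The variance is finite because Gaussian order statistics have all exponential moments.

We may take the honest peers' errors to be the corresponding $Y_j$. The errors in the peers' reports then differ from $Y$ in at most $f$ coordinates, so

$$Y_{(k_0)}\le T-x_0\le Y_{(n+1-k_0)} .$$

Put $m_\pm=\mathbb Ee^{\pm\lambda(T-x_0)}$. Since $Y$ and $-Y$ have the same law, both $m_+$ and $m_-$ lie in $[\ell_-,\ell_+]$. Also, $m_+m_-\ge1$ by the Cauchy–Schwarz inequality. Lemma 4 therefore gives $\sqrt{m_+m_-}\ge4^{-(f+1)}\ell_+$.

Let the agent declare $\hat\theta$, measure at precision $\theta$ and add offset $b$. Put $t=1/\theta-1/\hat\theta$, which may be negative. Its expected payment is $p\hat\theta+\gamma-D$, where

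$$D=\gamma e^{\lambda^2t/2}\,\frac{e^{\lambda b}m_-+e^{-\lambda b}m_+}{2\ell_+}.$$

For an honest agent $D\le\gamma$, so its expected payment is at least $p\theta^c$.

In general, the arithmetic–geometric mean inequality and $e^z\ge1+z$ give

$$D\ge\gamma\exp\!\big(\lambda^2t/2-(f+1)\ln4\big)\ge\gamma+p\hat\theta^2t-\gamma(f+1)\ln4 .$$

Now $\hat\theta^2t-(\hat\theta-\theta)=(\hat\theta-\theta)^2/\theta\ge0$, and $\gamma\le72p\theta_*/k_0^2$. Hence

$$\mathbb EP\le p\theta+\gamma(f+1)\ln 4\le p\theta+\varepsilon .$$

Thus honesty yields utility at least $\max(p-c,0)\theta^c$, and no strategy yields more than this plus $\varepsilon$. $\square$

### 5.3. Analysis of the Tolerance Lower Bound

The next result does not depend on the size of the payment variance. Its proof combines two facts. An agent can be more precise than it declares, which limits the reward for extra precision. A faulty peer can also be more precise than it declares, and can then manufacture part of its apparent noise.

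**Theorem 4.** *In the setting of this section, let $1\le f\le n$. Every mechanism with finite payment variance that is $(f,\varepsilon)$-tolerant at price $p$ has*

$$\varepsilon\ge\frac{fp\theta_*}{1024\,n^2}.$$

*Proof.* Choose units so that $p=\theta_*=1$. Put

$$v=\frac f{1024n^2},\qquad t=8v,\qquad L=n\sqrt{2/f},$$

so that $L^2v=1/512$. Suppose that $\varepsilon<v$.

*Step 1: consequences of the auction.* Fix an agent, and fix truthful bids of the others that give it price 1. Let $w$ be its payment when it bids $c<1$ and all hired agents declare 1. Honest peers have maximum precision 1. Faulty peers have maximum precision 2, declare 1, measure at precision 2 and add offsets. The same rule $w$ therefore applies whichever peers are faulty.

An agent with cost $c'>1$ and maximum precision 2 is rejected when honest, but could bid $c$ and declare 1. An agent with cost $c$ and maximum precision 1 could bid high and be rejected. Neither deviation may gain more than $\varepsilon$. Taking $c$ and $c'$ close enough to 1, we obtain, with at most $f$ such faulty peers,

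$$\mathbb Ew\le\theta+v\quad\text{for every precision }\theta\le2\text{ and every offset}, \tag{9}$$

$$\mathbb Ew\ge1-v\quad\text{for precision 1 and no offset}. \tag{10}$$

*Step 2: a family of faults.* For $\zeta\in\mathbb R$, choose a uniformly random set $S$ of $f$ peers, and let the errors in their reports have law

$$\mathcal N\!\left(\frac{\zeta\mathbf 1}{\sqrt{2f}},\ I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}{2f}\right)\quad\text{on }\mathbb R^S .$$

This covariance is at least $I/2$. Such errors can therefore be produced by measuring at precision 2 and adding random offsets, so (9) and (10) apply.

Let $W(b,\zeta)$ be the expected payment under this fault when the error in the agent's report is $\mathcal N(b,1-v)$. Put

$$\psi(b,\zeta)=\frac1{1-v}+v-W(b,\zeta).$$

By (9), $\psi\ge0$. Write $\varphi_a$ for the density of $\mathcal N(0,a)$. Averaging $b$ against $\varphi_v$ produces the error law of an honest agent. Hence (10) gives, for every $\zeta$,

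$$\int\varphi_v(b)\psi(b,\zeta)\,db\le\frac v{1-v}+2v\le3.01v. \tag{11}$$

*Step 3: a bound on the derivative.* Let $\zeta$ be standard normal, and put $\bar\psi(b)=\mathbb E_\zeta\psi(b,\zeta)$. The vector $Y$ of the peers' errors is now $\mathcal N(0,I)$ conditionally on each $S$, just as it is with honest peers. Moreover, $\mathbb E[\zeta\mid Y,S]=\sum_{j\in S}Y_j/\sqrt{2f}$. Averaging over $S$ gives

$$\mathbb E[\zeta\mid Y]=\frac1L\sum_{j=1}^nY_j .$$

By translation invariance, raising $b$ is equivalent to lowering every $Y_j$. Differentiating the density of $Y$ gives

$$\bar\psi'(b)=\mathbb E\Big[w\sum_jY_j\Big]=L\,\mathbb E[\zeta w]=-L\,\mathbb E_\zeta[\zeta\psi(b,\zeta)]. \tag{12}$$

To justify this, note that $w$ is a function of the differences between the agent's report and those of its peers. Their law differs from the honest law only in their average, which is $\mathcal N(b,1-v+1/n)$ instead of $\mathcal N(0,1+1/n)$. The likelihood ratio and its derivative in $b$ have $L^2$ norm $O(e^{b^2})$ under the honest law. Since $w$ has finite variance, the differentiation is valid, and both $\bar\psi$ and $\bar\psi'$ are $O(e^{b^2})$.

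*Step 4: shirking is not deterred.* Put

$$M(a)=\int\varphi_a\bar\psi,\qquad R(b)=\int_{-\infty}^b(\varphi_v-\varphi_t).$$

Since $t\le1/128$, the growth bound allows us to integrate by parts. Using (12),

$$M(t)-M(v)=\int R\,\bar\psi'\le\mathbb E_\zeta\int L|\zeta|\,|R(b)|\,\psi(b,\zeta)\,db. \tag{13}$$

Also,

$$|R(b)|\le\int_{|b|}^\infty\varphi_t\le\min\left(\frac12,\ \frac{t\varphi_t(b)}{|b|}\right).$$

We split the right-hand side of (13) into two regions.

- Where $|b|\ge2Lt|\zeta|$, we have $L|\zeta||R(b)|\le\varphi_t(b)/2$. This region contributes at most $M(t)/2$.

- Where $|b|<2Lt|\zeta|$, we have $b^2/(2v)\le128L^2v\,\zeta^2=\zeta^2/4$. Thus $|R(b)|\le\frac12\le\frac12\sqrt{2\pi v}\,e^{\zeta^2/4}\varphi_v(b)$. By (11) and the identity $\mathbb E|\zeta|e^{\zeta^2/4}=4/\sqrt{2\pi}$, this region contributes at most $2L\sqrt v\cdot3.01v<0.27v$.

Since $M(v)\le3.01v$ by (11), we conclude that $M(t)\le2(3.01+0.27)v<7v$.

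On the other hand, averaging $b$ against $\varphi_t$ corresponds to measuring with variance $1-v+t=1+7v$. So (9) gives

$$M(t)\ge\frac1{1-v}-\frac1{1+7v}=\frac{8v}{(1-v)(1+7v)}>7v,$$

which is a contradiction. $\square$

### 5.4. Discussion

For $1\le f\le n/3$, Theorems 3 and 4 show that the least attainable $\varepsilon$ is $\Theta(fp\theta_*/n^2)$. The constants are absolute, and we have not optimised them.

The two settings thus call for different remedies. With public maximum precisions, the centre can make $\varepsilon$ as small as it likes by accepting more variance. With private maximum precisions, it must eventually hire more agents.

## 6. Related Work

The model and the first stage of both mechanisms come from Papakonstantinou et al. (2011), whose peer scoring builds on Miller et al. (2005). They compare the payment variances of particular rules under honest play. Our bounds concern all payment rules in the class of Section 2.

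Cai, Daskalakis and Papadimitriou (2015) obtain dominant strategies without ground truth, using quadratic payments. Their workers choose only their effort, and every report is unbiased. Corollary 1 shows that, for Gaussian estimates with continuous precision, no finite-variance payment retains exact incentives once a single peer may be biased. Wu (2024) characterises optimal bounded transfers for one agent that chooses its precision. That work uses the same flat-prior convention, and covers a principal who has only a noisy, but trusted, reference.

The closest work on faults is that of Schoenebeck, Yu and Zhang (2021). They reduce peer prediction with adversarial agents to robust learning, and obtain approximate truthfulness with an error that typically vanishes as the numbers of agents and tasks grow. We treat a single task with a continuous or finely divided choice of effort, and prove matching lower bounds. To our knowledge, neither the variance exponent $2f$ nor the rate $f/n^2$ was previously known.

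Jurca and Faltings (2007) design collusion-resistant payments for discrete feedback. Song et al. (2026) study Gaussian peer prediction in which the source being measured is adversarial. Our solution concept adapts those of Eliaz (2002) and Abraham et al. (2006).

Offsets are known in statistics as mean-shift contamination. Kotekal and Gao (2024) determine the minimax error of estimation under it. Estimating $x_0$ in that model requires an honest majority, whereas Theorem 1 shows that providing incentives does not.

Several of our techniques have established precedents. Unbiased Hermite estimators, paired with lower bounds from polynomial approximation, appear in Cai and Low (2011). Using an incentive constraint in both directions is the two-point case of cyclic monotonicity (Rochet, 1987), and exchangeable pairs are familiar from Stein (1986). The use of the median against contamination follows Huber (1964). Steep penalties on unlikely outcomes go back to Mirrlees (1999).

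## 7. Conclusions and Future Work

We have determined, up to constants, the cost of making peer-scored procurement of Gaussian estimates tolerate $f$ faulty peers. With public maximum precisions and fixed $1\le f<n$, the payment variance must grow as $\varepsilon^{-2f}$, or as $s^{2f}$ for exact tolerance with $s$ samples. With private maximum precisions, a flat prior and $f\le n/3$, finite-variance mechanisms can reduce the gain from deviating to order $f/n^2$ of the price of an estimate, and no further.

Three questions remain. First, our faults do not include behaviour that depends on $x_0$, such as a sensor stuck at a constant. The lower bounds extend to every larger class of faults, but we have not shown that the mechanisms do. Second, the constant in Lemma 3 comes from compactness, so the dependence of the optimal variance on $n$ is open. Third, with continuous precision we guarantee only approximate optimality, even when no peer is faulty. It would be useful to know the cost of also requiring an exact equilibrium in that case.
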